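# The Least Thrust with Which a Gain-Limited UAV Can Balance an Object on a UGV

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the planar model of an Unmanned Aerial Vehicle (UAV) that holds an object upright on an Unmanned Ground Vehicle (UGV) at rest. Thrust and torque are independent inputs, and the torque is bounded by a weighted sum of the state errors with four prescribed positive gains. An explicit formula is given for the infimum of the thrust capacities that allow local stabilization. Below this threshold no controller works. Above it, both a static law and a linear periodic law work. The threshold is zero exactly when the attitude gains let the UAV tilt at least as fast as the object falls. In this case, and only then, a continuous static law stabilizes the object with zero thrust at the equilibrium, although the linearization has an uncontrollable unstable mode. Its worst-case overshoot has the optimal order among all controllers that respect the gains and whose thrust is at most proportional to the error.

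## I. Introduction

Nguyen and Garone [1] proposed a decentralized scheme in which a UGV positions one end of an object and a UAV at the other end regulates its inclination. The scheme was extended to the fully coupled dynamics and tested experimentally in [2]. Both works prove stability for sufficiently large attitude gains. Both also keep a positive thrust when the object is upright, although there is then no weight to carry. This *idle thrust* is what lets a small tilt of the UAV produce a first-order force on the object. Related singularities affect the controllers for tethered UAVs in [3].

In [1], lowering the idle thrust raises the gain from the inclination to the torque in inverse proportion. This suggests the question studied here: if the gains are limited, how much thrust is really needed, and can it vanish at the equilibrium?

With zero idle thrust, the linearization has an uncontrollable unstable mode, so no $C^1$ static law is stabilizing [4]. The classical continuous stabilizers for such systems [5], [6] use fractional powers of the state, and their ratio of input to error is unbounded. Lower bounds on the growth of a feedback are derived in [7] from a prescribed openness rate of the closed-loop field, which is not imposed here. Periodic gains are known to succeed on some linear systems where constant gains fail [8]. To the author's knowledge, none of this literature gives an exact threshold under prescribed gain bounds for the system considered here.

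This paper gives that threshold and shows that static and linear periodic laws both attain it as an infimum. It also determines when the idle thrust can be removed, and the overshoot that this costs. All results are local and assume that the UGV is at rest. The static law borrows from variable structure control [9] the idea of switching to a deliberately unstable gain. The periodic law relies on a semigroup theorem of San Martin and Tonelli [10]. Invariant cones and time reversal have been used for bilinear systems in [11] and [12], respectively.

The model is stated first, followed by the lower bounds on the thrust, the control laws, and two examples. The longer proofs are in the appendices.

## II. Notations

**Definition 1.** The unit saturation is $\sigma(x):=\min(1,\max(0,x))$. The positive and negative parts of $x$ are $x_\pm:=\max(\pm x,0)$.

The letters $c,C$ denote positive constants that may change from line to line and do not depend on the trajectory. When solutions are not unique, every statement refers to all of them.

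## III. Problem Statement

Let $\alpha$ be the inclination of the object and $\beta$ the attitude of the UAV. With the UGV at rest, the models of [1] and [2] both reduce to

$$\mathcal I_0\ddot\alpha=u_1\sin(\beta-\alpha)-Mg\cos\alpha,\qquad \mathcal I_u\ddot\beta=u_2. \tag{1}$$

Here $M$ is the apparent mass, $\mathcal I_0$ the moment of inertia about the UGV joint divided by the length of the object, and $\mathcal I_u$ the inertia of the UAV. The thrust satisfies $0\le u_1\le U_{max}$. The equilibrium of interest is $\alpha=\beta=\pi/2$, from which the uncontrolled object falls at the rate $\lambda:=\sqrt{Mg/\mathcal I_0}$.

Let $q:=\alpha-\pi/2$ and $b:=\beta-\pi/2$. Given $k_1,\dots,k_4>0$, the torque must satisfy

$$|u_2|\le k_1|b|+k_2|\dot b|+k_3|q|+k_4|\dot q|. \tag{2}$$

Any torque saturation is then inactive near the equilibrium. The cascade law of [1] satisfies (2) with $k_1,k_2$ equal to its attitude gains and suitable $k_3,k_4$.

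From now on, time is measured in units of $1/\lambda$. Define

$$u:=\frac{u_1}{Mg},\quad U:=\frac{U_{max}}{Mg},\quad v:=\frac{u_2}{\mathcal I_u\lambda^2},\quad \kappa_{1,3}:=\frac{k_{1,3}}{\mathcal I_u\lambda^2},\quad \kappa_{2,4}:=\frac{k_{2,4}}{\mathcal I_u\lambda}.$$

The state $\xi:=[b,\dot b,q,\dot q]^T$ is given the norm $\|\xi\|:=\kappa_1|b|+\kappa_2|\dot b|+\kappa_3|q|+\kappa_4|\dot q|$. The system becomes

$$\ddot q=\sin q+u\sin(b-q),\qquad \ddot b=v, \tag{3}$$

with the constraints

$$0\le u\le U,\qquad |v|\le\|\xi\|. \tag{4}$$

Its linearization in the state is

$$\ddot q=q+u(b-q),\qquad \ddot b=v. \tag{5}$$

The objective is to determine for which $U$ the origin of (3) can be made locally asymptotically stable under (4).

## IV. Attainable Thrust Levels

The following Lemma quantifies the limitation of smooth static laws.

**Lemma 1.** *If a $C^1$ static law satisfying (4) makes the origin of (3) stable, and its idle thrust is $u_0:=u(0)<1$, then $u_0\ge1-\kappa_1$ and $\kappa_3u_0\ge(1-u_0)^2$. In particular, $u_0>0$.*

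*Proof.* Let $K_i$ be the partial derivatives of $v$ at the origin, so that $|K_i|\le\kappa_i$. The characteristic polynomial of the closed loop is

$$(s^2-1+u_0)(s^2-K_2s-K_1)-u_0(K_3+K_4s).$$

It has no root with positive real part, so its coefficients are nonnegative. Those of $s^2$ and $s^0$ give $-K_1\ge1-u_0$ and $-u_0K_3\ge-(1-u_0)K_1$. ∎

To treat arbitrary controllers, define

$$P(s):=s^2-\kappa_2s-\kappa_1=(s-m)(s+p),\qquad G(s):=\frac{\kappa_3+\kappa_4s}{P(s)},$$

where $m,p>0$. The root $m$ is the fastest exponential rate at which the attitude gains alone can tilt the UAV. The threshold is

$$U_*:=\max_{m\le s\le1}\frac{(1-s^2)P(s)}{P(s)+\kappa_3+\kappa_4s}\quad\text{if } m<1,\qquad U_*:=0\quad\text{if } m\ge1. \tag{6}$$

For $s>m$, the maximized expression equals $(1-s^2)/(1+G(s))$. In physical units,

$$U_*=0\iff m\ge1\iff k_1+\lambda k_2\ge\mathcal I_u\lambda^2. \tag{7}$$

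The impulse response of $1/P$ is $\psi(t):=(e^{mt}-e^{-pt})/(m+p)$. Both $\psi$ and $\dot\psi$ are nonnegative, and

$$\int_0^\infty(\kappa_3\psi+\kappa_4\dot\psi)(\tau)e^{-s\tau}d\tau=G(s),\qquad s>m. \tag{8}$$

**Lemma 2.** *Let $b(0)=\dot b(0)=0$, $|v|\le\|\xi\|$, and $F:=\kappa_3|q|+\kappa_4|\dot q|$. Then $|b|\le\psi*F$ and $|\dot b|\le\dot\psi*F$.*

*Proof.* Let $\ddot X=|v|$ with zero initial conditions. Then $|b|\le X$ and $|\dot b|\le\dot X$, so $\ddot X-\kappa_2\dot X-\kappa_1X\le F$. Convolution with $\psi$ and $\dot\psi$ gives the claim. ∎

**Proposition 1.** *Let $U<U_*$. There exist $r>0$ and arbitrarily small initial states from which every trajectory of (3) with measurable inputs satisfying (4) leaves the ball $\|\xi\|\le r$.*

*Proof.* Choose $s\in(m,1)$ with $1-U(1+G(s))>s^2$. Then choose $r$ such that $\sin q-U(1+G(s))q>s^2q$ whenever $q>0$ and $\|\xi\|\le r$. Start from $b=\dot b=0$ and $q=\dot q>0$.

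As long as $\dot q\ge sq$, one has $q(t-\tau)\le e^{-s\tau}q(t)$. Lemma 2, an integration by parts, and (8) give

$$|b(t)|\le\int_0^t(\kappa_3\psi+\kappa_4\dot\psi)(\tau)\,q(t-\tau)\,d\tau\le G(s)q(t).$$

Hence $\ddot q\ge\sin q-U(|b|+q)>s^2q$ inside the ball, and $e^{st}(\dot q-sq)$ increases. The inequality $\dot q>sq$ therefore persists until the ball is left. ∎

The next Lemma is the converse: above the threshold, a fall cannot be sustained against full effort.

**Lemma 3.** *Let $U>U_*$ and $a>0$. There exist $T,r>0$ such that no trajectory of (5), and no trajectory of (3) in the ball $\|\xi\|\le r$, satisfies*

$$u=U,\quad v=-\|\xi\|,\quad b\le0,\quad\dot b\le0,\quad q\ge a\|\xi\|>0 \tag{9}$$

*on an interval of length $T$.*

*Proof.* See Appendix A. ∎

## V. UAV Control

### A. Static Law

Define $z:=\dot q+2\sin(q/2)$, which vanishes on the motions that approach the upright position without thrust. Along (3),

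$$\dot z=\cos(q/2)\,z+u\sin(b-q),\qquad \dot q=z-2\sin(q/2). \tag{10}$$

Let $n\in\{1,2\}$, $\delta>0$, and $\kappa_0:=\min(\kappa_2,\sqrt{\kappa_1})$. For $\xi\ne0$, define

$$\rho:=\frac{|z|}{\delta\|\xi\|^n},\qquad\chi:=\sigma(\rho-1).$$

The proposed law is

$$\begin{aligned}v&=-\chi\,\mathrm{sign}(z)\,\|\xi\|-(1-\chi)(\kappa_1b+\kappa_0\dot b),\\ u&=U\|\xi\|^{n-1}\,\sigma(\sqrt\rho)\,\sigma\!\left(\frac{4(q-b)}{z}\right),\end{aligned} \tag{11}$$

with $u=0$ when $z=0$, and $u=v=0$ at the origin. When $\rho$ is large, all the available gain is used to tilt the UAV against the fall. Once the tilt is large enough, the thrust brings $z$ to zero and a Proportional-Derivative (PD) law levels the UAV.

The law satisfies $|v|\le\|\xi\|$ and $0\le u\le U\|\xi\|^{n-1}$. It is continuous, except for $u$ at the origin when $n=1$. The closed-loop vector field is continuous in both cases.

**Proposition 2.** *Let $U>U_*$ and $n=1$. For sufficiently small $\delta$, the law (11) makes the origin of (3) locally asymptotically stable, and $\|\xi(t)\|\le C\|\xi(0)\|$ for small initial states.*

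*Proof.* See Appendix B. ∎

### B. Vanishing Thrust

For $m\ge1$ and small $r>0$, define

$$\Theta(r):=r^{\frac{m-1}{2m-1}}\quad\text{if } m>1,\qquad\Theta(r):=\frac1{\ln(1/r)}\quad\text{if } m=1.$$

**Proposition 3.** *Consider (3) under $|v|\le\|\xi\|$, and let $U>0$ be arbitrary.*

1. *If $m<1$, no static law whose thrust is continuous and zero at the origin makes the origin stable.*
2. *If $m\ge1$, the continuous law (11) with $n=2$ and sufficiently small $\delta$ makes the origin locally asymptotically stable. For small initial states, $\|\xi(t)\|\le C\,\Theta(\|\xi(0)\|)$.*
3. *If $m\ge1$, then for every small $r>0$ there is an initial state of norm $r$ from which every trajectory with $0\le u\le U\|\xi\|$ satisfies $\sup_t\|\xi(t)\|\ge c\,\Theta(r)$.*

*Proof.* In case 1, $u\le U_*/2$ near the origin, and Proposition 1 applies. Statements 2 and 3 are proved in Appendices B and C. ∎

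**Remark 1.** In statement 2, both inputs are bounded by a multiple of the error, yet the linearization at $u=0$ has an uncontrollable unstable mode. The obstruction of [4] therefore does not extend from $C^1$ laws to continuous laws of linear growth.

### C. Linear Periodic Law

The law (11) has a bounded ratio of torque to error, but it is not Lipschitz. The following Proposition shows that the threshold does not depend on this irregularity.

**Proposition 4.** *Let $U>U_*$. There exist smooth functions $u(t)\in[0,U]$ and $K_i(t)\in[-\kappa_i,\kappa_i]$, with a common period, such that the thrust $u(t)$ and the torque*

$$v=K_1(t)b+K_2(t)\dot b+K_3(t)q+K_4(t)\dot q \tag{12}$$

*make the origin of (3) locally exponentially stable.*

*Proof.* See Appendix D. ∎

Propositions 1, 2 and 4 combine as follows.

**Corollary 1.** *Under (2), the infimum of the values of $U_{max}$ that allow local asymptotic stabilization of (1) is $MgU_*$. It is the same for arbitrary controllers, static laws, and linear periodic laws.*

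**Remark 2.** Under (7), one fixed set of gain bounds serves for an arbitrarily weak UAV. By Lemma 1, a $C^1$ static law would need $k_3$ to grow at least like $1/U_{max}$.

## VI. Numerical Examples

Consider first the data of [1]: $\mathcal I_u=0.881$ g·m², $k_1=0.5$, and $k_2=0.01$. They give $m\lambda\approx30.2$ s⁻¹. Whatever the length of the object, the total carried mass of $1.2$ kg and the object inertia of $0.33$ kg·m² give $\lambda^2\le g\sqrt{1.2}/(2\sqrt{0.33})$, that is, $\lambda\le3.06$ s⁻¹. Hence $m>9.8$. The idle thrust of that design is about $0.87$ N. By Proposition 3, it can be removed within the same gain bounds, with an overshoot exponent larger than $0.47$.

Consider next a slow UAV with $\kappa_1=1/8$, $\kappa_2=1/4$, and $\kappa_3=\kappa_4=1$. Then $m=1/2$, and (6) gives $U_*\approx0.055$. By Lemma 1, every stabilizing $C^1$ static law needs an idle thrust of at least $0.875$, about sixteen times as much.

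## VII. Conclusions

This paper determines the thrust that a gain-limited UAV needs to balance an object locally on a UGV at rest. The idle thrust can be removed exactly under condition (7), and the optimal order of the resulting overshoot is $\Theta$. The case $U=U_*>0$ is left undecided, and the periodic law is obtained by an existence argument. It also remains open whether a Lipschitz static law can work with zero idle thrust. Measurement noise and the coupling of thrust and torque through the rotors are not addressed.

## References

[1] T. Nguyen and E. Garone, "Proof of control of a UAV and a UGV cooperating to manipulate an object," arXiv:1602.08987, 2016.

[2] T. W. Nguyen, L. Catoire, and E. Garone, "Control of a quadrotor and a ground vehicle manipulating an object," *Automatica*, 2019; extended version arXiv:1805.03550.

[3] M. Tognon and A. Franchi, "Dynamics, control, and estimation for aerial robots tethered by cables or bars," *IEEE Trans. Robotics*, 2017.

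[4] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[5] M. Kawski, "Stabilization of nonlinear systems in the plane," *Systems & Control Letters*, vol. 12, 1989.

[6] C. Qian and W. Lin, "Non-Lipschitz continuous stabilizers for nonlinear systems with uncontrollable unstable linearization," *Systems & Control Letters*, vol. 42, 2001.

[7] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847, 2026.

[8] G. A. Leonov, "The Brockett stabilization problem," *Automation and Remote Control*, vol. 62, 2001.

[9] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[10] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[11] E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv:2107.11475, 2021.

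[12] Y. Chitour, F. Colonius, and M. Sigalotti, "Growth rates for persistently excited linear systems," arXiv:1308.3758, 2013.

[13] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

## Appendix A: Proof of Lemma 3

Suppose the claim fails. Then (9) holds on intervals of lengths tending to infinity, either for (5), or for (3) in balls with radii tending to zero. Center each interval at $t=0$ and divide the trajectory by $\|\xi(0)\|$. Since $\|\dot\xi\|\le C\|\xi\|$, a subsequence converges locally uniformly to a solution of (5) that satisfies (9) on all of $\mathbb R$.

For this solution, $\omega:=\dot q/q$ is bounded. Let $s:=\sup\omega$, so that

$$q(t-\tau)\ge e^{-s\tau}q(t),\qquad\tau\ge0. \tag{13}$$

The function $B:=-b$ satisfies $\ddot B=\kappa_1B+\kappa_2\dot B+\kappa_3q+\kappa_4|\dot q|$, with $B,\dot B\ge0$. The free response from any earlier time $t-T$ is nonnegative. Hence

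$$B(t)\ge\int_0^T\psi(\tau)\,(\kappa_3q+\kappa_4|\dot q|)(t-\tau)\,d\tau\qquad\text{for all }T>0.$$

In particular, $\psi(\tau)q(t-\tau)$ is integrable on $[0,\infty)$. By (13), this forces $s>m$. It also gives $\psi(T)q(t-T)\to0$ along a sequence $T\to\infty$. Replace $|\dot q|$ by $\dot q$, integrate by parts, and pass to the limit along this sequence. By (8) and (13), $B(t)\ge G(s)q(t)$. Therefore

$$\dot\omega=\ddot q/q-\omega^2\le1-U(1+G(s))-\omega^2.$$

Since $U>U_*$ and $s>m$, one has $1-U(1+G(s))<s^2$. There is thus $\gamma>0$ such that $\dot\omega\le-\gamma$ whenever $\omega\ge s-\gamma$. Following $\omega$ backward from a time at which $\omega>s-\gamma$ gives values larger than $s$, a contradiction. ∎

## Appendix B: Proof of Proposition 2 and of Proposition 3, Statement 2

All estimates are made in a small ball in which $\|\xi\|,|q|,|b-q|\le1$. The final bound shows that trajectories with small initial states stay in it. In this ball, $\|\dot\xi\|\le\Lambda\|\xi\|$ with $\Lambda$ independent of $\delta$. The norms at two times $t,t'$ thus differ by a factor of at most $e^{\Lambda|t-t'|}$.

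By (10) and (11), $z\dot z\le z^2$. Once $z$ vanishes, it stays zero, the thrust is zero, and

$$\dot q=-2\sin(q/2),\qquad\ddot b=-\kappa_1b-\kappa_0\dot b.$$

The state then decays exponentially. By the symmetry $\xi\mapsto-\xi$, it is enough to consider $z>0$. In this case $\dot z\le z$, and (10) gives

$$q_-(t)\le e^{-t/2}q_-(0),\qquad\frac{d}{dt}\frac qz\ge1-\frac{2q}z\quad\text{whenever } q\ge0. \tag{14}$$

Define $D:=b_++(\dot b)_++q_-$ and the quadrant $Q:=\{b\le0,\ \dot b\le0\}$.

**Step 1: capture.** *There exist $\tau,\eta>0$ such that, for all small $\delta$, if $\rho\le2$ and $D\le\eta\|\xi\|$ at some time, then $z$ vanishes within time $\tau$.*

Take this time as $t=0$ and let $R:=\|\xi(0)\|$. In this step the constants do not depend on $\delta$. Since $|\dot q|\le|q|+2\delta R$, for small $\delta$ one has $|b|+|\dot b|+|q|\ge cR$ at $t=0$. Moreover, $\dot q\ge-|q|$. Taylor's formula gives, for $t\le1/2$,

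$$(q-b)(t)\ge t\,(|b|+|\dot b|+|q|)(0)-2D(0)-CRt^2\ge(ct-2\eta-Ct^2)R.$$

Choose first $\tau\le1/2$ and then $\eta$ so small that $R/2\le\|\xi\|\le2R$ on $[0,\tau]$, and $q-b\ge c_1R$ on $[\tau/2,\tau]$ for some $c_1>0$.

Suppose that $z$ stays positive, and let $\zeta:=\sqrt{z/(\delta R^n)}$. On $[0,\tau]$, one has $\zeta\le2$ and $\zeta^2/4\le\rho\le16$. Hence $\sigma(\sqrt\rho)\ge\sqrt\rho/4\ge\zeta/8$. If $\delta\le c_1$, the last factor of $u$ in (11) equals one on $[\tau/2,\tau]$. On this interval, $u\sin(b-q)\le-cR^n\zeta$, so that

$$2\dot\zeta\le2-c/\delta.$$

For small $\delta$, this contradicts $0<\zeta\le2$. Such a $\delta$ is fixed from now on.

Call the state *captured* if $z=0$ or if the hypothesis of Step 1 holds. After capture, the state tends to zero and stays below $C$ times its norm at capture. Steps 2 and 3 concern the motion before capture, during which

$$\rho\le2\ \Longrightarrow\ \|\xi\|<D/\eta. \tag{15}$$

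**Step 2: turning the UAV.** *From any time $t_0$, one has $\|\xi\|\le C\|\xi(t_0)\|$ until $(b,\dot b)$ enters $Q$ or the state is captured. If neither happens, then $\xi\to0$.*

In the half-plane $b\ge0$, (11) and $\kappa_0\le\sqrt{\kappa_1}$ give

$$bv-\dot b^2\le-\kappa_1b^2+\kappa_0|b\dot b|-\dot b^2\le-\tfrac12(\kappa_1b^2+\dot b^2).$$

The point $(b,\dot b)$ therefore turns clockwise at a speed bounded below, and reaches $Q$ in bounded time.

It remains to consider an initial stay in the sector $b<0<\dot b$. There $|b|$ decreases and $v\le(1-\chi)(\kappa_1|b|-\kappa_0\dot b)$. Together with (14), applied from $t_0$, this gives $D\le C\|\xi(t_0)\|$.

Let $[t-1,t]$ be spent in this sector. If $\rho\le2$ somewhere on this interval, then (15) applies at that time. Otherwise $v=-\|\xi\|$ throughout, and $\int_{t-1}^t\|\xi\|\le\dot b(t-1)\le D(t-1)$. In both cases,

$$\|\xi(t)\|\le C\max_{[t-1,t]}D. \tag{16}$$

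This proves the bound. If the stay is infinite, then $\dot b$ is positive and integrable with bounded derivative, so $\dot b\to0$. By (14), $D\to0$, and (16) gives $\xi\to0$.

**Step 3: amplification.** *Let $(b,\dot b)\in Q$ at time $t_1$, and let $R:=\|\xi(t_1)\|$. The first time $t_2\ge t_1$ at which $\rho\le2$ is finite. On $[t_1,t_2]$, one has $\|\xi\|\le CR$ if $n=1$, and $\|\xi\|\le C\Theta(R)$ if $n=2$.*

Take $t_1=0$. Before $t_2$, $v=-\|\xi\|$, so $(b,\dot b)$ stays in $Q$. Since $\kappa_1=pm$ and $\kappa_2+p=m$, the function $Y:=|\dot b|+p|b|$ satisfies

$$\dot Y=\|\xi\|+p|\dot b|=mY+\kappa_3|q|+\kappa_4|\dot q|\ge mY+cz. \tag{17}$$

*Case $n=1$.* By (17), $Y$ increases, and $Y(1)\ge cR$ if $t_2>1$. Hence $z>2\delta\|\xi\|\ge cR$ on $[0,t_2)$. While $q<0$, one has $\dot q\ge z\ge cR$, so $q$ becomes nonnegative after a bounded time. By (14), $q\ge z/4$ from one time unit later until $t_2$. Then (11) gives $u=U$, and (9) holds with $a=\delta/2$. By Lemma 3, $t_2$ is bounded, provided that the ball is small enough. The estimate follows.

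*Case $n=2$.* Define

$$\Gamma(t):=1+\int_0^te^{(m-1)s}ds.$$

By (17) and $\dot z\le z$,

$$\frac d{dt}\frac Yz\ge(m-1)\frac Yz+c.$$

Since $\|\xi\|\ge c(Y+z)$, it follows that $\|\xi\|\ge c\,\Gamma(t)z$. Combining this with $2\delta\|\xi\|^2<z\le CRe^t$ gives

$$\|\xi(t)\|\le C\min\left(1/\Gamma(t),\ \sqrt{Re^t}\right).$$

Since $\Gamma\to\infty$, while $Y$ is increasing and positive for $t>0$, the time $t_2$ is finite. The two terms of the minimum are equal at the time $T(R)$ defined by $\Gamma(T)^2Re^T=1$. For small $R$, direct evaluation gives

$$c\,\Theta(R)\le1/\Gamma(T(R))\le C\,\Theta(R). \tag{18}$$

The estimate follows.

**Step 4: conclusion.** Apply Steps 2 and 3 from $t_0=0$. At time $t_2$, one has $\rho\le2$ and $D=q_-$. Either the state is captured, or (14) and (15) give

$$\|\xi(t_2)\|\le Ce^{-t_2/2}\|\xi(0)\|.$$

In the latter case, start a new round at $t_0=t_2+1$. Every round thus starts with $\|\xi(t_0)\|\le Ce^{-t_0/2}\|\xi(0)\|$, where $C$ does not depend on the round. Steps 2 and 3 then give the stated bounds for all times.

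If there are infinitely many rounds, their starting times tend to infinity, and the same estimates give $\xi\to0$. Otherwise the state is captured or converges by Step 2. ∎

## Appendix C: Proof of Proposition 3, Statement 3

Start from $b=\dot b=0$ and $\dot q=2\sin(q/2)>0$, with $\|\xi(0)\|=r$. Then $z(0)$ is of order $r$. Let $S:=\sup_t\|\xi(t)\|$, which may be assumed small. Since $u\le U\|\xi\|$, (10) gives

$$|\dot z-z|\le C\|\xi\|^2. \tag{19}$$

Let $Z(t):=z(0)e^t$. As long as $Z/2\le z\le2Z$, (10) gives $q>0$ and $|q|+|\dot q|\le CZ$. Lemma 2 then yields $\|\xi\|\le C\,\Gamma Z$. By (19),

$$|z/Z-1|\le C\int_0^t\Gamma^2Z\le C\,\Gamma(t)^2Z(t).$$

For a small fixed $c_0>0$, the bounds on $z$ therefore persist up to the time $t_*$ at which $\Gamma^2Z=c_0$. By (18),

$$z(t_*)\ge\frac{c_0}{2\Gamma(t_*)^2}\ge c\,\Theta(r)^2.$$

On the other hand, (19) gives $\dot z\ge z-CS^2$ at all times. Since $z$ is bounded, $z(t_*)\le CS^2$. Hence $S\ge c\,\Theta(r)$. ∎

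## Appendix D: Proof of Proposition 4

Let $\mathcal S$ be the semigroup of the transition matrices of (5) and (12) generated by measurable $u(t)\in[0,U]$ and $K_i(t)\in[-\kappa_i,\kappa_i]$. Every nonzero trajectory of (5) satisfying (4) is generated in this way, by taking $K_i=\kappa_i\,\mathrm{sign}(\xi_i)\,v/\|\xi\|$.

Let $J:=\mathrm{diag}(1,-1,1,-1)$. If $\xi(t)$ is such a trajectory, so is $J\xi(T-t)$. Reversing the parameters in time and changing the signs of $K_2,K_4$ shows that

$$\Phi\in\mathcal S\ \Longrightarrow\ J\Phi^{-1}J\in\mathcal S. \tag{20}$$

In this appendix, $z:=\dot q+q$, $w:=\dot q-q$, and $f:=u(b-q)$. Then $\dot z=z+f$ and $\dot w=-w+f$.

**Step 1: every nonzero state can be steered to $z=0$.** By symmetry, let $z>0$. Apply $u=0$ and $v=-\|\xi\|$. Then $q/z\to1/2$ and $b,\dot b\to-\infty$. After a finite time, $b,\dot b\le0$ and $q\ge z/4$.

Switch to $u=U$. As in (14), these inequalities persist while $z>0$. If $z$ remained positive forever, then

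$$z(t)\ge U\int_0^\infty e^{-\tau}|b(t+\tau)|\,d\tau\ge U(|b(t)|+|\dot b(t)|),$$

because $|b|$ is convex and increasing. Since also $|\dot q|=|z-q|\le3q$, it would follow that $\|\xi\|\le Cq$ forever. This contradicts Lemma 3.

**Step 2: it can then be steered to a nonzero state of the plane $\Pi:=\{q=\dot q=0\}$.** Keep $u=0$, so that $z=0$ and $w$ decays. If $(b,\dot b)=0$, apply $v=\|\xi\|$ briefly. Then apply $v=-\kappa_1b$, which makes $b$ a nonzero sinusoid.

Over two periods, let $I$ be the set of times at which $|b|$ is at least half its amplitude. Consider the bounded functions $f$ supported in $I$ with $fb\ge0$. The vectors $(\int e^{-t}f,\int e^tf)$ form a convex cone. If this cone were not $\mathbb R^2$, some nonzero combination of $e^{-t}$ and $e^t$ would have a nonnegative product with $b$ on $I$. This is impossible, since such a combination changes sign at most once.

Any $(0,w)$ can therefore be brought to $(0,0)$ by such an $f$ with $|f|\le C|w|$. During this maneuver, $|q|\le C|w|$. After waiting enough whole periods, $|w|$ is so small that $u=f/(b-q)$ on $I$, and $u=0$ elsewhere, takes values in $[0,U]$.

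**Step 3: $\mathcal S$ is transitive on the lines of $\mathbb R^4$.** On $\Pi$, the inputs $u=0$ and $v=-\kappa_1b$ carry any line to any other. Every line can be carried into $\Pi$ by Steps 1 and 2. By time reversal, every line can also be reached from $\Pi$.

**Step 4: $\mathcal S$ has nonempty interior.** For $u=U$, (5) reads $\dot\xi=A\xi+e_2v$, and the pair $(A,e_2)$ is controllable. The Lie algebra generated by the closed-loop matrices contains $A$ and $e_2k^T$ for every $k\in\mathbb R^4$. The identity

$$[A,xk^T]=(Ax)k^T-x(k^TA)$$

shows by induction that it contains every $A^je_2k^T$, and hence every $4\times4$ matrix. By Krener's theorem [13], this rank condition implies that the set reachable from the identity has nonempty interior.

**Step 5: conclusion.** The following case of the transitivity theorem of [10] is used: *a subsemigroup of $SL(d,\mathbb R)$ that has nonempty interior and is transitive on the projective space $\mathbb{RP}^{d-1}$ is the whole group.* By Steps 3 and 4,

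$$\{\Phi/(\det\Phi)^{1/4}:\Phi\in\mathcal S\}=SL(4,\mathbb R).$$

Let $\Phi_0$ be an interior point of $\mathcal S$. There is then $\Phi_1\in\mathcal S$ such that $\Phi_1\Phi_0=\gamma\,\mathrm{Id}$ with $\gamma>0$. This product is also an interior point, so $\gamma$ may be taken different from one. By (20), $\gamma^{-1}\mathrm{Id}\in\mathcal S$ as well. One of these two matrices is a strict contraction.

Repeat the corresponding parameters periodically, and approximate them in $L^1$ by smooth periodic functions with values in the same intervals. The monodromy matrix remains a strict contraction. The linearization of the closed loop (3), (12) is thus periodic and exponentially stable, which proves local exponential stability. ∎
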